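# A CONVERGENCE CRITERION FOR THE CENTRAL PATHS OF A CLASS OF BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz and Oliveira studied the convergence of the primal-dual central path of one barrier on the matrix cube $0\preceq X\preceq I$. We determine exactly which barriers of logarithmic type have convergent central paths. This class contains their barrier and every self-concordant barrier, and the domain may be any compact subanalytic convex body. Allowing extra semidefinite constraints with the classical barrier, we show that the paths converge for all strictly feasible problems with a convex, $C^1$, subanalytic objective if and only if certain weighted blow-ups of the barrier converge. Convergence of all primal paths, or of all dual paths, is also equivalent to this condition. For spectral barriers $\mathrm{Tr}\,\beta(X)$ of logarithmic type, the condition says that $s(1-s)\beta'(s)$ has limits at $0$ and $1$, and two problems of order three decide it. We also obtain an analytic self-concordant barrier with a divergent path on the cube, and the same criterion for a proximal point algorithm with linear objective.

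**Keywords.** Interior point methods, self-concordant barrier, central path, semidefinite optimization.

## 1. Introduction

Much is known about the limit of the central path in semidefinite optimization when the classical logarithmic barrier is used. Halická *et al.* [14] proved that the path converges without strict complementarity, and Graña Drummond and Peterzil [13] proved this for convex problems with analytic data. Rates and analytic reparametrizations are given by Basu and Mohammad-Nezhad [2, 3] and, for weighted paths, by Mohammad-Nezhad *et al.* [18]. These results rest on the fact that the path is a semialgebraic or subanalytic curve.

For the class of problems

$$\min_{X\in\mathcal S^n}\{C\bullet X:\ \mathcal AX=b,\ 0\preceq X\preceq I\},\tag{1.1}$$

Papa Quiroz and Oliveira [20] proposed the barrier

$$B(X)=\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))].$$

Their main result, Theorem 4.2 of [20], states that its primal-dual central path converges. Convergence results for other families of barriers appear in da Cruz Neto *et al.* [9] and in López and Ramírez [17]. The method of [13] applies whenever the barrier and the data are definable in one o-minimal structure, which covers $B$ by Wilkie's theorem [21].

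Some hypothesis is needed. Gilbert *et al.* [12] found divergent paths for smooth convex objectives. Bolte and Pauwels [5] found one for a linear objective and a Legendre function that is continuous on a closed square. We know of no earlier condition on the barrier that is both necessary and sufficient.

Here we give such a condition for the barriers $F$ of *logarithmic type* (Definition 2.1) on a subanalytic convex body $K$. Consider arcs

$$x(t,u)=a+\sum_j u_jt^{k_j}v_j$$

that lie in the interior of $K$ for small $t>0$ and all $u$ in an open convex set. The condition is that

$$F(x(t,u))-F(x(t,u'))\quad\text{converges as }t\downarrow0.$$

Theorem 4.1 shows that this is equivalent to the convergence of all primal-dual paths, of all primal paths, and of all dual paths. The problems considered are strictly feasible, have a convex $C^1$ subanalytic objective, and may contain extra semidefinite constraints treated with the classical barrier. Neither the barrier nor the path has to be analytic or definable, and strict complementarity is not assumed. For spectral barriers on the matrix cube no extra constraints are needed, and the condition becomes a test on one scalar function (Theorem 4.2). The theorem of [20] is a special case.

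Sections 1.1 and 1.2 collect notation and facts on subanalytic sets. Section 2 states the problem and the assumptions, and Section 3 gives examples of barriers. Section 4 proves the criterion and its consequences. Section 5 carries it over to a proximal point algorithm.

### 1.1. Preliminaries and notation

Let $E$ be a Euclidean space with norm $|\cdot|$. A *convex body* $K\subset E$ is a compact convex set with nonempty interior $K^0$. For $x\in K^0$ we use the norm

$$\|h\|_x=\inf\{\rho>0:\ x\pm h/\rho\in K\}.$$

It satisfies $\|h\|_x\ge 2|h|/\operatorname{diam}K$, and $\|h\|_x<1$ implies $x+h\in K^0$.

The space $\mathcal S^n$ of symmetric matrices has the inner product $X\bullet Y=\mathrm{Tr}(XY)$, and $Z_+,Z_-\succeq0$ denote the positive and negative parts of $Z$. On the matrix cube $\mathcal S^n_{[0,I]}=\{X:0\preceq X\preceq I\}$, the number $\|H\|_X$ is the larger of the spectral norms of

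$$X^{-1/2}HX^{-1/2}\quad\text{and}\quad (I-X)^{-1/2}H(I-X)^{-1/2}.\tag{1.2}$$

The classical barrier of the cube is $L(X)=-\ln\det X-\ln\det(I-X)$.

**Lemma 1.1.** *Let $x\in K^0$, $x'\in K$ and $\|x'-x\|_x\le R$, with $R>0$. If $x'\pm h\in K$, then $\|h\|_x\le 1+R$. In particular, $\|\cdot\|_x\le(1+R)\|\cdot\|_{x'}$ when $x'\in K^0$.*

*Proof.* The point $x\pm h/(1+R)$ is the convex combination of $x-(x'-x)/R\in K$ and $x'\pm h\in K$ with weights $R/(1+R)$ and $1/(1+R)$. □

### 1.2. Basic aspects of subanalytic sets

We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets and compact subanalytic sets are definable. So is the restriction to a compact definable set of a function analytic near that set. Any set described by a first-order formula involving definable sets and real constants is definable, see [10, 11].

**Lemma 1.2.** *A definable function $g:(0,\epsilon)\to\mathbb R$ either vanishes near $0$, or there is a rational $\gamma$ such that $g(t)/t^\gamma$ has a finite nonzero limit as $t\downarrow0$.*

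*Proof.* See [10] and [11]. □

We use three consequences:

- A bounded definable function of $t$ converges as $t\downarrow0$.
- A definable function that tends to $0$ along some sequence $t_i\downarrow0$ tends to $0$.
- A definable property that holds along some sequence $t_i\downarrow0$ holds for all small $t>0$.

Given vectors $v_1,\dots,v_r\in E$ and integers $k_1,\dots,k_r\ge0$, we write

$$T_tu=\sum_{j=1}^r u_jt^{k_j}v_j,\qquad u\in\mathbb R^r.\tag{1.3}$$

**Lemma 1.3.** *Let $|\cdot|_\mu$, $0<\mu\le1$, be a definable family of norms on $E$ such that*

$$|h|_\mu\le|h|_{\theta\mu}\le|h|_\mu/\theta\qquad(0<\theta\le1).$$

*Then there are a basis $v_1,\dots,v_r$ of $E$, integers $d\ge1$ and $0\le k_j\le d$, and $\kappa\ge1$ such that*

$$\kappa^{-1}|u|\le|T_tu|_{t^d}\le\kappa|u|\qquad\text{for all }u\text{ and all small }t>0.$$

*Proof.* For $h\ne0$ we have $|h|_1\le|h|_\mu\le|h|_1/\mu$. By Lemma 1.2, $\mu^{\gamma(h)}|h|_\mu$ has a positive finite limit for some rational $\gamma(h)\in[0,1]$.

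The sets $\{h:|h|_\mu=O(\mu^{-\gamma})\}$ form a finite chain of subspaces. Choose a basis of $E$ by extending bases along this chain. Then a nonzero combination of basis vectors that share one exponent $\gamma$ also has exponent $\gamma$. Write $\gamma(v_j)=k_j/d$.

The norms $n_t(u)=|T_tu|_{t^d}$ are uniformly Lipschitz for small $t$, and they are definable in $t$. Hence they converge to a seminorm $n_0$, uniformly on the unit sphere. It remains to show that $n_0$ is a norm.

Put $D=\operatorname{diag}(2^{-k_j})$. Since $T_tD=T_{t/2}$, the hypothesis gives

$$n_t(Du)=|T_{t/2}u|_{t^d}\le n_{t/2}(u).$$

So the subspace $\{n_0=0\}$ is invariant under $D$. If it were nonzero, it would contain an eigenvector $u$ of $D$. Then $T_tu=t^kh$ for some $k$ and some $h\neq0$ with $\gamma(h)=k/d$. This gives $n_0(u)=\lim t^k|h|_{t^d}>0$, a contradiction. □

## 2. Definition of the problem and assumptions

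We consider the following extension of (1.1):

$$p^*=\min\{f(x):\ \mathcal Ax=b,\ x\in K\},\tag{2.1}$$

where $K\subset E$ is a convex body and $\mathcal A:E\to\mathbb R^m$ is linear. We denote the feasible set by $\mathcal P$ and put $\mathcal P^0=\mathcal P\cap K^0$. The problem is *admissible* if it satisfies the following conditions.

**Assumptions:**

1. The set $\mathcal P^0$ is nonempty.
2. The map $\mathcal A$ is onto.
3. The body $K$ is definable. The function $f$ is convex and $C^1$ near $K$, and its restriction to $K$ is definable.

The first two are the assumptions of [20], and the third is automatic for (1.1). A *primal-dual solution* is a triple $(x,y,z)$ such that

$$x\in\mathcal P,\qquad \mathcal A^*y+z=\nabla f(x),\qquad\langle z,x'-x\rangle\ge0\quad\text{for all }x'\in K.\tag{2.2}$$

For (1.1), put $S=Z_+$ and $W=Z_-$. The last condition then reads $X\bullet S=(I-X)\bullet W=0$, so $(y,S,W)$ solves the dual problem of [20].

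**Definition 2.1.** A function $F\in C^2(K^0)$ is a *barrier of logarithmic type* if there is $\nu\ge1$ such that, for all $x\in K^0$, $x'\in K$ and $h\in E$,

$$\langle\nabla F(x),x'-x\rangle\le\nu,\tag{2.3}$$

$$\nu^{-1}\|h\|_x^2\le\nabla^2F(x)[h,h]\le\nu\|h\|_x^2.\tag{2.4}$$

The class is closed under sums, under addition of linear functions, and under direct sums $F_1(x_1)+F_2(x_2)$ on $K_1\times K_2$. No definability is required of $F$.

## 3. Examples

**Example 1. Self-concordant barriers.**

Let $F$ be a self-concordant barrier for $K$ with parameter $\vartheta$. By Nesterov and Nemirovskii ([19], Theorem 2.1.1 and Proposition 2.3.2),

$$\langle\nabla F(x),x'-x\rangle\le\vartheta,\qquad \|h\|_x^2\le\nabla^2F(x)[h,h]\le(1+3\vartheta)^2\|h\|_x^2 .$$

So $F$ is of logarithmic type. One such barrier is the *entropic barrier* of Bubeck and Eldan [6], see also [7]. It is the Fenchel conjugate of $\theta\mapsto\ln\int_Ke^{\langle\theta,x\rangle}dx$.

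**Example 2. Spectral barriers on the matrix cube.**

Let $\beta\in C^2(0,1)$ satisfy

$$0<c_1\le s^2(1-s)^2\beta''(s)\le c_2<\infty\qquad(0<s<1),\tag{3.1}$$

and put

$$F_\beta(X)=\mathrm{Tr}\,\beta(X),\qquad w(s)=s(1-s)\beta'(s).$$

Then $F_\beta$ is $C^2$ and $\nabla F_\beta(X)=\beta'(X)$. In an orthonormal eigenbasis of $X$ we have ([4], Section V.3)

$$\nabla^2F_\beta(X)[H,H]=\sum_{i,j}H_{ij}^2\int_0^1\beta''(\tau\lambda_i+(1-\tau)\lambda_j)\,d\tau .$$

The function $-\ln s-\ln(1-s)$ also satisfies (3.1), so this form lies between two positive multiples of $\nabla^2L(X)[H,H]$. The latter is the sum of the squared Frobenius norms of the matrices (1.2). This proves (2.4).

Integrating (3.1) shows that $w$ is bounded. Since $\beta'$ increases, $(1-s)\beta'(s)_+$ and $s\beta'(s)_-$ are bounded too. Hence

$$\beta'(X)\bullet(X'-X)\le\beta'(X)_+\bullet(I-X)+\beta'(X)_-\bullet X$$

is bounded above, which is (2.3). Thus $F_\beta$ is of logarithmic type on the cube of every order.

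**Example 3. The barrier of Papa Quiroz and Oliveira.**

We have $B=F_\beta$ with $\beta(s)=(2s-1)\ln\frac{s}{1-s}$. Here

$$s^2(1-s)^2\beta''(s)=1,\qquad w(s)=2s-1+2s(1-s)\ln\frac s{1-s}.$$

So (3.1) holds, and $w$ tends to $-1$ at $0$ and to $1$ at $1$.

**Example 4. An oscillating self-concordant barrier.**

Take

$$\beta(s)=-2\ln s-2\ln(1-s)+\tfrac1{100}\sin(\ln s).\tag{3.2}$$

This function is positive and analytic on $(0,1)$, and it satisfies (3.1). However, $w(s)=4s-2+\frac1{100}(1-s)\cos(\ln s)$ has no limit at $0$.

We check that $F_\beta$ is a self-concordant barrier for $\mathcal S^3_{[0,I]}$. Let $P(X)=\mathrm{Tr}\sin(\ln X)$ and $\sigma=(\nabla^2L(X)[H,H])^{1/2}\ge\|H\|_X$. For complex $\tau$ with $|\tau|<1/\sigma$, the matrix $X+\tau H$ has positive definite Hermitian part. Its eigenvalues therefore lie in the right half-plane, where $|\sin\ln\lambda|\le\cosh(\pi/2)<8/3$. Cauchy's estimates for the holomorphic function $\tau\mapsto P(X+\tau H)$ give

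$$|D^kP(X)[H,\dots,H]|\le8\,k!\,\sigma^k.$$

In the direction $H$ we also have $|DL|\le\sqrt6\,\sigma$ and $|D^3L|\le2\sigma^3$. It follows that

$$|DF_\beta|\le5\sigma,\qquad D^2F_\beta\ge1.84\,\sigma^2,\qquad|D^3F_\beta|\le4.48\,\sigma^3\le2(D^2F_\beta)^{3/2},$$

as required.

## 4. The barrier and the central path

In this section $K$ is a definable convex body and $F$ is a barrier of logarithmic type on $K$.

### 4.1. The barrier and its horn limits

By (2.4), $F$ is strongly convex. It also tends to $+\infty$ at the boundary. Indeed, fix $x_0\in K^0$ and let $x_0+h\in\partial K$. Then $\|h\|_{x_0+sh}\ge1/(1-s)$ for $0\le s<1$, and two integrations give $F(x_0+sh)\ge-\nu^{-1}\ln(1-s)-C_0$ with $C_0$ independent of $h$.

**Lemma 4.1.** *For $x\in K^0$ and $x'\in K$,*

$$\langle\nabla F(x),x'-x\rangle\le4\nu-\nu^{-1}\|x'-x\|_x.$$

*Proof.* Let $h=x'-x$, $\rho=\|h\|_x$ and $\phi(s)=F(x+sh)$. If $\rho\le1$, the claim follows from (2.3). If $\rho>1$, then $x+h/\rho\in K^0$, so $x-h/\rho\in\partial K$. Therefore $\|h\|_{x+sh}\ge1/(s+1/\rho)$ for $0\le s<1$. Applying (2.3) at $x+h/2$ gives $\phi'(1/2)\le2\nu$. Hence

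$$\phi'(0)\le2\nu-\frac1\nu\int_0^{1/2}\frac{ds}{(s+1/\rho)^2}\le2\nu-\frac{\rho-2}\nu\le4\nu-\frac\rho\nu .\qquad\square$$

**Definition 4.1.** A *horn* in $K$ consists of a point $a\in E$, maps $T_t$ of the form (1.3), and a nonempty bounded open convex set $U\subset\mathbb R^r$, such that $a+T_tU\subset K^0$ for all small $t>0$. The vectors $v_j$ may be dependent.

The horn is *full* if the $v_j$ form a basis of $E$ and there is $c_0>0$ such that

$$\|T_th\|_{a+T_tu}\ge c_0|h|\qquad\text{for all }u\in U,\ h\in\mathbb R^r\text{ and small }t>0.\tag{4.1}$$

Given a horn, we write $F_t(u)=F(a+T_tu)$.

**Definition 4.2.** The barrier $F$ *has a limit on a horn* if $F_t(u)-F_t(u')$ converges as $t\downarrow0$ for all $u,u'\in U$. It *has horn limits* if it has a limit on every horn in $K$.

**Lemma 4.2.** *For any horn, $\nabla F_t$ and $\nabla^2F_t$ are bounded on each compact subset of $U$, uniformly for small $t$. Moreover, the following are equivalent:*

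i. *$F$ has a limit on the horn;*

ii. *$\nabla F_t$ converges at each point of a dense subset of $U$;*

iii. *$\nabla F_t$ converges uniformly on compact subsets of $U$.*

*Proof.* If $U$ contains the ball of radius $\delta$ about $u$, then

$$\|T_th\|_{a+T_tu}\le|h|/\delta.\tag{4.2}$$

By (2.3), $|\langle\nabla F(x),h\rangle|\le\nu\|h\|_x$. Together with (2.4), this gives $|\nabla F_t(u)|\le\nu/\delta$ and $\|\nabla^2F_t(u)\|\le\nu/\delta^2$.

Fix $u'\in U$. By the Arzelà–Ascoli theorem, the functions $F_t-F_t(u')$ form a relatively compact family for $C^1$ convergence on compact sets. Each of i, ii and iii holds exactly when this family has a single cluster point as $t\downarrow0$. □

**Proposition 4.1.** *Among barriers of logarithmic type:*

i. *a barrier definable in some o-minimal expansion of the real field has horn limits;*

ii. *$L$ has horn limits;*

iii. *sums and direct sums of barriers with horn limits have horn limits;*

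iv. *if $F$ has horn limits and $G-F$ extends continuously to $K$, then $G$ has horn limits.*

*Proof.* In case i, $t\mapsto\nabla F_t(u)$ is bounded and belongs to the o-minimal structure. It converges by the monotonicity theorem [11]. In case ii it is a bounded rational function of $t$. Part iii holds because a horn in a product projects to a horn in each factor. Part iv holds because $a+T_tu$ converges in $K$. □

### 4.2. Definition of the central path

Let (2.1) be admissible. For $\mu>0$, the function $f+\mu F$ has a unique minimizer $x(\mu)$ on $\mathcal P^0$. It is characterized by

$$\mathcal Ax=b,\qquad\mathcal A^*y+z=\nabla f(x),\qquad z=-\mu\nabla F(x).\tag{4.3}$$

The unique solution $(x(\mu),y(\mu),z(\mu))$ is the *primal-dual central path*. We call $x(\mu)$ the *primal path* and $(y(\mu),z(\mu))$ the *dual path*. Convergence always refers to $\mu\downarrow0$.

### 4.3. The primal central path

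The path need not be definable, but the level sets

$$Q_\mu=\{x\in\mathcal P:\ f(x)\le p^*+\nu\mu\}$$

form a definable family. We first show that $x(\mu)$ lies well inside $Q_\mu$. Estimates of this kind are standard for self-concordant barriers [19]. In [1] they are used to compare the paths of different barriers.

**Lemma 4.3.** *Let $R=5\nu^2$. Then:*

i. *$x(\mu)\in Q_\mu$;*

ii. *$\|x'-x(\mu)\|_{x(\mu)}\le R$ for every $x'\in Q_\mu$;*

iii. *there is a constant $C_1$ such that $|x(\mu)-x(\mu')|^2\le C_1(\mu/\mu'-1)$ for $0<\mu'\le\mu$.*

*Proof.* Let $x=x(\mu)$ and $x'\in\mathcal P$. Convexity and (4.3) give

$$f(x)-f(x')\le\langle\nabla f(x),x-x'\rangle=\mu\langle\nabla F(x),x'-x\rangle.\tag{4.4}$$

Taking $x'$ optimal and using (2.3) proves i. If $x'\in Q_\mu$, the left side is at least $-\nu\mu$, and Lemma 4.1 gives ii.

Now take $x'=x(\mu')$ and apply (4.4) at both points. With i, we get

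$$\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\le\Big(\frac1{\mu'}-\frac1\mu\Big)(f(x)-f(x'))\le\nu\Big(\frac\mu{\mu'}-1\Big).$$

Part iii follows from strong convexity. □

Rescaling by fractional powers of $\mu$ was used in [8] for a special class of degenerate semidefinite problems. The next result gives a suitable rescaling for every admissible problem.

**Proposition 4.2.** *There are a full horn $(a,T_t,U)$ and a positive integer $d\ge\max_jk_j$ such that*

$$x(t^d)=a+T_tu(t),$$

*where $u(t)$ stays in a compact subset of $U$ for small $t>0$.*

*Proof.* Let $a$ be an optimal solution, and put

$$\mathcal D_\mu=\{h\in E:\ x'+h\in K\text{ and }x'-h\in K\text{ for some }x'\in Q_\mu\}.$$

These sets are symmetric convex bodies. They form a definable family and increase with $\mu$. Replacing $x'$ by $\theta x'+(1-\theta)a$ shows that $\theta\mathcal D_\mu\subset\mathcal D_{\theta\mu}$ for $0<\theta\le1$. So the norms $|\cdot|_\mu$ with unit balls $\mathcal D_\mu$ satisfy the hypotheses of Lemma 1.3. Lemmas 4.3 and 1.1 give

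$$|h|_\mu\le\|h\|_{x(\mu)}\le(1+R)|h|_\mu .$$

We thus obtain invertible maps $T_t$, an integer $d$ and a constant $\kappa$ such that, for small $t$,

$$\kappa^{-1}|h|\le\|T_th\|_{x(t^d)}\le\kappa|h|.\tag{4.5}$$

Set $u(t)=T_t^{-1}(x(t^d)-a)$ and $\Omega_t=T_t^{-1}(K^0-a)$. By Lemma 4.3 ii with $x'=a$, we have $|u(t)|\le\kappa R$. By (4.5), $\Omega_t$ contains the open ball of radius $1/\kappa$ about $u(t)$.

Let $\Lambda$ be the compact set of cluster points of $u(t)$ as $t\downarrow0$. For each $\bar u\in\Lambda$, choose a simplex that has $\bar u$ in its interior and whose vertices are within $1/(2\kappa)$ of $\bar u$. These vertices lie in $\Omega_t$ along a sequence $t\downarrow0$. The family $\Omega_t$ is definable, so they lie in $\Omega_t$ for all small $t$.

The interiors of finitely many of these simplices cover $\Lambda$. Let $U$ be the interior of their convex hull. Then $U\subset\Omega_t$ for small $t$, so $(a,T_t,U)$ is a horn. Since $\Lambda\subset U$, the point $u(t)$ eventually stays in a compact subset of $U$.

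Finally, (4.5) shows that $\|a+T_tu-x(t^d)\|_{x(t^d)}$ is bounded for $u\in U$ and small $t$. Lemma 1.1 and (4.5) then give (4.1). □

### 4.4. The primal-dual central path

**Proposition 4.3.** *Suppose that $F$ has a limit on every full horn. Then, for every admissible problem on $K$, the primal-dual central path converges to a primal-dual solution.*

*Proof.* Take the horn of Proposition 4.2. By Lemma 4.2, $\nabla F_t$ converges to a continuous map $g$, uniformly on compact subsets of $U$. By (2.4) and (4.1),

$$\langle g(u)-g(u'),u-u'\rangle\ge\nu^{-1}c_0^2|u-u'|^2\qquad(u,u'\in U).\tag{4.6}$$

Consider the definable family of sets

$$\Gamma_t=\big\{\big(u,\ t^{-d}T_t^*(\nabla f(x)-\mathcal A^*y)\big):\ x=a+T_tu\in\mathcal P^0,\ y\in\mathbb R^m\big\}.$$

Any two elements $(u,q)$ and $(u',q')$ of the same $\Gamma_t$, with corresponding points $x$ and $x'$, satisfy

$$\langle q-q',u-u'\rangle=t^{-d}\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge0.\tag{4.7}$$

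Also $(u(t),-\nabla F_t(u(t)))\in\Gamma_t$, by (4.3).

Let $\bar u$ be a cluster point of $u(t)$. The distance from the fixed point $(\bar u,-g(\bar u))$ to $\Gamma_t$ is a definable function of $t$. It tends to $0$ along a sequence, so it tends to $0$ as $t\downarrow0$.

Now let $\bar u'$ be another cluster point. Both $(\bar u,-g(\bar u))$ and $(\bar u',-g(\bar u'))$ can be approximated by elements of $\Gamma_t$ *with the same $t$*. Passing to the limit in (4.7) gives

$$\langle g(\bar u)-g(\bar u'),\bar u-\bar u'\rangle\le0.$$

By (4.6), $\bar u=\bar u'$. Hence $u(t)\to\bar u$, and

$$x(t^d)\to a+\sum_{k_j=0}\bar u_jv_j .$$

For the dual variable,

$$\langle z(t^d),v_j\rangle=-t^{d-k_j}\,\partial_jF_t(u(t))\ \longrightarrow\ \begin{cases}-g_j(\bar u)&\text{if }k_j=d,\\ 0&\text{if }k_j<d.\end{cases}$$

The $v_j$ form a basis, so $z(\mu)$ converges. So does $y(\mu)=(\mathcal A\mathcal A^*)^{-1}\mathcal A(\nabla f(x(\mu))-z(\mu))$. By (2.3), $\langle z(\mu),x'-x(\mu)\rangle\ge-\nu\mu$ for every $x'\in K$. The limit therefore satisfies (2.2). □

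### 4.5. Convergence of the primal-dual central path

An *extended problem* for $(K,F)$ is an admissible problem on $K\times\mathcal S^p_{[0,I]}$, for some $p\ge0$, with the barrier $F(x)+L(Y)$. The case $p=0$ gives the problems on $K$ itself.

**Theorem 4.1.** *Let $F$ be a barrier of logarithmic type, for instance a self-concordant barrier, on a definable convex body $K$. The following are equivalent:*

(a) *$F$ has horn limits.*

(b) *For every extended problem, the primal-dual central path converges to a primal-dual solution.*

(c) *For every extended problem with linear objective, the primal path converges.*

(d) *For every extended problem with linear objective, the dual path converges.*

*Proof.* Propositions 4.1 and 4.3 show that (a) implies (b), and (b) implies (c) and (d).

Assume (c) or (d). Fix a horn $(a,T_t,U)$ and a point $\bar u\in U$ whose coordinates are all nonzero. By Lemma 4.2, it suffices to prove that $\nabla F_t(\bar u)$ converges. We build a problem whose path follows the arc $a+T_t\bar u$ closely and records this gradient. Chains of $2\times2$ minors are a familiar way to produce several scales, see [16], Example 3.3.

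*Step 1: an auxiliary matrix.* Choose an even integer $d=2l>\max_jk_j$. For $\xi=(\xi_0,\dots,\xi_d)$, let $M(\xi)$ be block diagonal with blocks

$$(\xi_i)\quad(0\le i\le d),\qquad\begin{pmatrix}\xi_{i-1}&\xi_i\\ \xi_i&\xi_{i+1}\end{pmatrix}\quad(0<i<d).$$

In case (d) only, we add the two blocks

$$\begin{pmatrix}\xi_0&\xi_l\\ \xi_l&\xi_d\end{pmatrix},\qquad\begin{pmatrix}1/2&\xi_l\\ \xi_l&\xi_d\end{pmatrix}.\tag{4.8}$$

Put $\delta_t\xi=(t^i\xi_i)_i$, with $\delta_0\xi=(\xi_0,0,\dots,0)$. For $t>0$ we have $M(\delta_t\xi)=\Delta_tM(\xi)\Delta_t$, where $\Delta_t$ is a positive diagonal matrix independent of $\xi$. For $t\ge0$ define

$$G_t(\xi)=\xi_d-\ln\det M(\xi)-\ln\det(I-M(\delta_t\xi)).$$

The open convex set $\mathcal O=\{\xi:M(\xi)\succ0,\ \xi_0<1\}$ contains the point with $\xi_i=2^{i^2-1}$. On compact subsets of $\mathcal O$, the function $G_t$ is defined for small $t$ and tends to $G_0$ in $C^1$.

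The function $G_0$ is strictly convex and tends to $+\infty$ at $\partial\mathcal O$. Points of $\mathcal O$ are log-convex sequences, so $0<\xi_i\le\max\{1,\xi_d\}$. Hence $G_0$ also tends to $+\infty$ at infinity. It therefore has a unique minimizer $\xi^*\in\mathcal O$.

Consider the vector field $V=\sum_i(d-i)\xi_i\,\partial/\partial\xi_i$. We have $V\xi_d=0$. For each block other than the second one in (4.8), $V$ multiplies the determinant by a constant. Consequently:

- in case (c), $VG_0$ is a continuous function of $\xi_0$ alone;
- in case (d), $VG_0$ is a continuous function of $(\xi_0,\xi_l,\xi_d)$ alone.

*Step 2: the problem.* For $\boldsymbol\zeta=(\zeta^1,\dots,\zeta^r)\in(\mathbb R^{d+1})^r$, put

$$u_j(\boldsymbol\zeta)=\bar u_j\,\zeta^j_{k_j}/\xi^*_{k_j}.$$

Let $N\ge1$ be an integer. We minimize $N\sum_j\zeta^j_d$ over the points of $K\times\mathcal S^p_{[0,I]}$ of the form

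$$x=a+\sum_ju_j(\boldsymbol\zeta)v_j,\qquad Y=I_N\otimes\operatorname{diag}(M(\zeta^1),\dots,M(\zeta^r)),$$

where $p$ is the order of $Y$. These formulas parametrize an affine subspace. Each $\zeta^j_i$ is an entry of $Y$, so the parametrization is injective and the objective is linear in $Y$.

Substituting $\zeta^j=\delta_t\xi^j$ gives $x=a+T_tu(\boldsymbol\xi)$. For small $t$, the choice $\boldsymbol\xi^*=(\xi^*,\dots,\xi^*)$ is strictly feasible, because $u(\boldsymbol\xi^*)=\bar u$. So we have an extended problem.

Let $\mu=t^d$. Up to an additive constant depending on $t$, the penalized objective divided by $N\mu$ is the convex function

$$\Psi_t(\boldsymbol\xi)=\sum_jG_t(\xi^j)+\frac1NF_t(u(\boldsymbol\xi)).$$

Denote its minimizer by $\boldsymbol\xi(t)$, and put $u(t)=u(\boldsymbol\xi(t))$.

*Step 3: locating the path.* Choose $\eta_0>0$ such that the closed ball of radius $\eta_0$ about $\boldsymbol\xi^*$ lies in $\mathcal O^r$ and is mapped by $u$ into $U$. Let $0<\eta\le\eta_0$.

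On the sphere of radius $\eta$ about $\boldsymbol\xi^*$, the function $\sum_jG_0(\xi^j)$ exceeds its value at the center by a fixed positive amount. By Lemma 4.2, the functions $F_t\circ u$ are uniformly Lipschitz on the ball. Hence we can fix $N$ so large that, for all small $t$, $\Psi_t$ is larger on this sphere than at its center. By convexity,

$$|\boldsymbol\xi(t)-\boldsymbol\xi^*|<\eta\qquad\text{for all small }t.\tag{4.9}$$

*Step 4: recovering the gradient.* The derivative of $\Psi_t$ along $V$, taken in the variable $\xi^j$, vanishes at the minimizer. That is,

$$(d-k_j)\,u_j(t)\,\partial_jF_t(u(t))=-N\,(VG_t)(\xi^j(t)).\tag{4.10}$$

In case (c), $\xi^j_0(t)$ is an entry of $Y(t^d)$, so it converges.

In case (d), the $Y$-component of the dual variable is $\mu Y^{-1}-\mu(I-Y)^{-1}$. By (4.9) the second term tends to $0$, so $\mu Y^{-1}$ converges. For $\xi=\xi^j(t)$, the block $(\xi_d)$ and the blocks (4.8) give the following diagonal entries of $\mu Y^{-1}$:

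$$\frac1{\xi_d},\qquad\frac1{\xi_d-\xi_l^2/\xi_0},\qquad\frac1{\xi_d-2\xi_l^2}.$$

Since $\xi$ stays in a compact subset of $\mathcal O$, it follows that $\xi_d$, $\xi_l$ and $\xi_0$ converge.

In both cases, Step 1 shows that the right side of (4.10) converges. As $d>k_j$, so does $u_j(t)\,\partial_jF_t(u(t))$. By (4.9) and Lemma 4.2, this quantity differs from $\bar u_j\,\partial_jF_t(\bar u)$ by at most $C_2\eta$, where $C_2$ does not depend on $\eta$, $N$ or $t$. Therefore

$$\limsup_{t\downarrow0}\partial_jF_t(\bar u)-\liminf_{t\downarrow0}\partial_jF_t(\bar u)\le2C_2\eta/|\bar u_j|.$$

Since $\eta$ is arbitrary, $\nabla F_t(\bar u)$ converges. □

**Remark 4.1.** For a single body, the extra block $Y$ cannot be omitted from (c). On $K=[0,1]$ every primal path with linear objective converges. Yet the barrier (3.2) has no limit on the horn $tu$, $1<u<2$.

The criterion can be checked without a closed formula for the barrier.

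**Corollary 4.1.** *For the entropic barrier of a definable convex body $K$, the primal-dual central path of every admissible problem on $K$ converges.*

*Proof.* We apply Proposition 4.3. Fix a full horn and $u\in U$, and put

$$\Omega_t=\{h:a+T_t(u+h)\in K^0\},\qquad J_t(\theta)=\int_{\Omega_t}e^{\langle\theta,h\rangle}dh.$$

A change of variables gives $F_t(u)=-\ln\inf_\theta J_t(\theta)-\ln|\det T_t|$. The last term does not depend on $u$. So it suffices to show that $\inf J_t$ has a finite positive limit.

By definability, the indicator functions of $\Omega_t$ converge pointwise to the indicator of a convex set $\Omega$. Let $J$ be the corresponding integral. For small $t$, the sets $\Omega_t$ and $\Omega$ contain a fixed ball about $0$. Hence $\inf J>0$, and $J_t(\theta)\to\infty$ as $|\theta|\to\infty$, uniformly in $t$. Fatou's lemma then gives $\liminf_{t\downarrow0}\inf J_t\ge\inf J$.

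By (4.1), $\Omega$ contains no line through its interior point $0$. So the recession cone of its closure is pointed. Any $\theta$ that is negative on the nonzero vectors of this cone has $J(\theta)<\infty$. Thus $\inf J<\infty$.

Now take any $\theta$ with $J(\theta)<\infty$. The convex set $\{h\in\Omega:\langle\theta,h\rangle\ge-1\}$ has interior points and finite volume, so it lies in a ball $|h|\le\rho$. We claim that, for small $t$, every $h\in\Omega_t$ with $|h|=4\rho$ satisfies $\langle\theta,h\rangle<-1$. Otherwise there are $t_i\downarrow0$ and counterexamples $h_i\to\bar h$. Then $\bar h/2=\frac12h_i+\frac12(\bar h-h_i)$ lies in $\Omega_{t_i}$ for large $i$, hence in $\Omega$. This contradicts the choice of $\rho$.

By scaling, $\langle\theta,h\rangle\le-|h|/(4\rho)$ for all $h\in\Omega_t$ with $|h|\ge4\rho$. Dominated convergence gives $J_t(\theta)\to J(\theta)$. Hence $\limsup_{t\downarrow0}\inf J_t\le\inf J$. □

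### 4.6. Spectral barriers on the matrix cube

**Theorem 4.2.** *Let $\beta\in C^2(0,1)$ satisfy (3.1). The following are equivalent:*

(a) *$w(s)=s(1-s)\beta'(s)$ has limits as $s\downarrow0$ and as $s\uparrow1$.*

(b) *$F_\beta$ has horn limits on $\mathcal S^n_{[0,I]}$ for every $n$.*

(c) *For every $n$ and every admissible problem on $\mathcal S^n_{[0,I]}$, the primal-dual central path of $F_\beta$ converges to a primal-dual solution.*

(d) *The primal path of $F_\beta$ converges for the problem*

$$\min_{X\in\mathcal S^3}\{X_{22}:\ X_{13}=X_{23}=0,\ X_{33}=X_{12},\ 0\preceq X\preceq I\}\tag{4.11}$$

*and for the problem obtained from it by replacing $X$ with $I-X$.*

*Proof.* Assume (a). Since $w$ is bounded, it extends continuously to $[0,1]$. Fix a horn and $u\in U$, and put $X=a+T_tu$ and $H=t^{k_j}v_j$. From $\beta'(s)=w(s)/s+w(s)/(1-s)$ we get

$$\partial_jF_t(u)=w(X)\bullet\big[X^{-1/2}HX^{-1/2}+(I-X)^{-1/2}H(I-X)^{-1/2}\big].$$

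The bracket is semialgebraic in $t$ and bounded by (4.2), so it converges. The matrix $X$ converges, and hence so does $w(X)$. Lemma 4.2 gives (b).

Proposition 4.3 shows that (b) implies (c). Problem (4.11) is admissible, as one sees by taking $X_{11}=X_{22}=1/2$ and $X_{12}=X_{33}=1/4$. So (c) implies (d).

Suppose that the primal path $X=X(\mu)$ of (4.11) converges. By Lemma 4.3 i its limit is optimal, so it equals $\operatorname{diag}(s^*,0,0)$ for some $s^*$. Lemma 4.3 ii with $X'=\operatorname{diag}(1/2,0,0)$ gives

$$X'\preceq(1+R)X,\qquad I-X'\preceq(1+R)(I-X).$$

Thus $0<s^*<1$.

Let $D=\operatorname{diag}(2,0,1)$ and $H=DX+XD$. Then $H_{13}=H_{23}=H_{22}=0$ and $H_{33}=H_{12}$. The direction $H$ preserves the constraints and the objective, so $\beta'(X)\bullet H=0$. With $\psi(s)=s\beta'(s)$, this reads

$$\psi(X_{33})=-2\,[\psi(X)]_{11}.$$

The largest eigenvalue of $X$ tends to $s^*$, and its eigenprojection tends to $\operatorname{diag}(1,0,0)$. The other two eigenvalues tend to $0$, where $\psi$ is bounded. Hence $[\psi(X)]_{11}\to\psi(s^*)$.

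The entry $X_{33}(\mu)$ is positive, tends to $0$, and is continuous by Lemma 4.3 iii. On every interval $0<\mu<\epsilon$ it therefore takes all sufficiently small positive values. We conclude that

$$\lim_{s\downarrow0}s\beta'(s)=-2s^*\beta'(s^*).\tag{4.12}$$

So $w$ has a limit at $0$. The second problem in (d) is (4.11) for the function $\beta(1-s)$, and it gives the limit at $1$. □

**Corollary 4.2.** *For the barrier $B$ and every admissible problem on the matrix cube, put $S(\mu)=\mu X(\mu)^{-1}$ and $W(\mu)=\mu(I-X(\mu))^{-1}$. Then $(X(\mu),y(\mu),S(\mu),W(\mu))$ converges to $(X^*,y^*,Z^*_+,Z^*_-)$, where $(X^*,y^*,Z^*)$ is a primal-dual solution.*

*Proof.* By Example 3 and Theorem 4.2, $X(\mu)$, $y(\mu)$ and $Z(\mu)=-\mu\beta'(X(\mu))$ converge. Since $s\beta'(s)\to-1$ as $s\downarrow0$, for each $\epsilon>0$ there is $C_\epsilon$ such that

$$|1/s-\beta'(s)_-|\le\epsilon|\beta'(s)|+C_\epsilon\qquad(0<s<1).$$

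In the spectral norm, $\|S-Z_+\|\le\epsilon\|Z\|+C_\epsilon\mu$. Thus $S-Z_+\to0$, and in the same way $W-Z_-\to0$. □

For linear objectives this is Theorem 4.2 of [20].

**Corollary 4.3.** *The function (3.2) defines a positive, real-analytic, self-concordant barrier on $\mathcal S^3_{[0,I]}$ whose primal path for the linear problem (4.11) does not converge.*

*Proof.* Convergence would imply (4.12), which contradicts Example 4. □

**Remark 4.2.** The proof in [20] applies the semi-analytic curve selection lemma to a set described by $\ln X$ and $\ln(I-X)$. These functions are not analytic at the relevant boundary points. Corollary 4.3 shows that analyticity in the interior is not enough, so that step needs a replacement, such as [21] or Corollary 4.2.

**Remark 4.3.** Theorem 4.2 gives convergence in cases that no o-minimal structure covers. Take

$$\beta(s)=-\ln s-\ln(1-s)+\tfrac1{10}\sin\ln(1-\ln s).$$

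The second derivative of the last term is at most $3/(10s^2)$ in absolute value, so (3.1) holds. Its first derivative is $o(1/s)$ at $0$ and bounded near $1$, so (a) holds. But $\beta'(s)+1/s-1/(1-s)$ has infinitely many isolated zeros, so $\beta$ is definable in no o-minimal expansion of the real field.

**Remark 4.4.** Remark 5.1 of [20] leaves open whether the limit for $B$ is an analytic center. In general it is not, as happens for the classical barrier [14]. The optimal set of (4.11) is the segment $\{\operatorname{diag}(s,0,0):0\le s\le1\}$, whose analytic center has $s=1/2$. For both $L$ and $B$, equation (4.12) becomes $s^*\beta'(s^*)=1/2$. This gives $s^*=3/5$ for $L$ and $1/2<s^*<3/5$ for $B$.

## 5. A proximal point algorithm

Consider an admissible problem with linear objective $\langle c,x\rangle$, and let

$$D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle.$$

Given $x^0\in K^0$ and numbers $\lambda_k>0$ with $\sum_k\lambda_k^{-1}=\infty$, define

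$$x^{k+1}=\arg\min\{\langle c,x\rangle+\lambda_kD_F(x,x^k):\ x\in\mathcal P^0\}.\tag{5.1}$$

The link between this sequence and the central path is due to Iusem *et al.* [15]. It is used in [20] for the barrier $B$, under the condition $\nabla B(x^0)\in\operatorname{Im}\mathcal A^*$. Combined with our criterion, it gives the following result.

**Theorem 5.1.** *Let $F$ be a barrier of logarithmic type on a definable convex body.*

i. *If $F$ has horn limits, then (5.1) converges to an optimal solution from every $x^0\in K^0$.*

ii. *If $F$ does not have horn limits, there is an extended problem with linear objective on which the algorithm diverges. Here the algorithm uses the barrier $F(x)+L(Y)$, starts at the minimizer of this barrier, and has $\lambda_k=1$.*

*Proof.* The optimality condition of (5.1) is

$$\lambda_k^{-1}c+\nabla F(x^{k+1})-\nabla F(x^k)\in\operatorname{Im}\mathcal A^*.$$

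Put $\mu_k=(\sum_{j<k}\lambda_j^{-1})^{-1}$, so that $\mu_k\to0$. Summing gives

$$c+\mu_k(\nabla F(x^k)-\nabla F(x^0))\in\operatorname{Im}\mathcal A^*.$$

Thus $x^k$ is the central point with parameter $\mu_k$ for the barrier $F-\langle\nabla F(x^0),\cdot\rangle$. Part i follows from Propositions 4.1 iv and 4.3.

For ii, Theorem 4.1 provides an extended problem with linear objective whose primal path diverges. With the stated choices, the $k$th iterate is the point of that path with $\mu=1/k$. By Lemma 4.3 iii, the part of the path with $1/(k+1)\le\mu\le1/k$ has diameter $O(k^{-1/2})$. Convergence of the iterates would therefore imply convergence of the path. □

The same argument shows that, for the barrier (3.2), the algorithm already diverges on problem (4.11).

## 6. Concluding remarks

For barriers of logarithmic type on subanalytic convex bodies, convergence of all central paths of extended problems is a property of the barrier at the boundary: the existence of horn limits. This property is preserved by sums and by perturbations that are continuous on the closed body and keep the barrier in the class. It holds for $B$. It does not follow from self-concordance, even for analytic spectral barriers.

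Our results do not cover kernels that stay finite at the boundary, or barriers of faster growth such as $\mathrm{Tr}\,X^{-1}+\mathrm{Tr}(I-X)^{-1}$. We do not know a necessary and sufficient condition in those cases. We have also not studied rates of convergence.
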